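# Exact local concentration rates of Bayesian unsupervised trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tree-based density estimators are valued for adapting to smoothness that changes across the sample space. For multivariate Bayesian trees, the known guarantees concern a global loss, which is governed by the roughest region. In this paper we ask how fast the posterior concentrates on a region where the density is smoother than elsewhere, and we find the exact answer for the optional Pólya tree and the Dirichlet prior. Suppose the surrounding density has anisotropic Besov smoothness $\sigma_1\ge\dots\ge\sigma_d$ with $d\ge2$, and let $H_l=1/\sigma_l$. On any fixed dyadic box the posterior satisfies a local oracle inequality with remainder $(\log n/n)^\gamma$, where
$$\gamma=\frac{1}{2+H_1+\dots+H_d}\left(1+\frac{H_1}{2+H_2+2H_3+\dots+2H_d}\right).$$
If the first side of the box is at most $1/4$, the remainder is attained, logarithm included, by densities that are constant on the box. This rate is always polynomially faster than the global one. It equals the $(d-1)$-dimensional rate when $d=2$ and is polynomially slower than that rate when $d\ge3$.

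**Keywords:** Multivariate Density Estimation, Tree-based Methods, Local Adaptation, Posterior Concentration, Oracle Inequality

## 1. Introduction

A multivariate distribution is often irregular in one part of the sample space and simple in another. A recursive partition can spend many cells on the first part and few on the second, so one hopes that each part is estimated as accurately as its own regularity permits.

Liu and Ma (2024) model this situation by region-wise anisotropic Besov classes. Extending Liu et al. (2023), they derive posterior concentration rates for the optional Pólya tree (OPT; Wong and Ma, 2010) and the Dirichlet prior (Lu et al., 2013). Their loss is the Hellinger distance on the whole space, so their rate is set by the least smooth region. The regression results of Donoho (1997), Jeong and Ročková (2023) and Xu, Ghosh and Tan (2026) are global as well.

Local guarantees are available in two settings. In one dimension, Ročková and Rousseau (2024) prove that Bayesian CART adapts to pointwise smoothness. They also use the loss restricted to a smooth subregion to show that Gaussian process priors do not adapt, and we adopt this criterion. Univariate supremum-norm rates are due to Castillo and Ročková (2021) and Castillo and Randrianarisoa (2022). In several dimensions, Xu, Cai and Tan (2026) obtain pointwise rates for greedy CART under sufficient impurity decrease and further structural assumptions. None of these results determines how much a multivariate tree posterior loses on one region because of roughness in another.

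We determine this loss up to constants. It comes from long cells that cross the boundary of the region. Such cells are resolved in at most $d-1$ directions, which suggests the $(d-1)$-dimensional nonparametric rate. That guess is correct in the plane and wrong in every higher dimension. When $d\ge3$, two incompatible partitions can fit almost equally well, and a very weak signal that breaks the tie can force many additional long cells. Our upper bound shows that no other mechanism does more damage.

We use the following notation. The sample $\mathcal Y_n=\{Y_1,\dots,Y_n\}$ is i.i.d. from a density $f_0$ on $\Omega=[0,1)^d$, where $d\ge2$ is fixed. Lebesgue measure is $\mu$, and $\Lambda=\log n$. A *box* is a product of dyadic intervals. We write $\|\cdot\|_D$ and $\langle\cdot,\cdot\rangle_D$ for the norm and inner product of $L^2(D)$, and $\rho_D(f,g)=\|\sqrt f-\sqrt g\|_D$. The subscript is dropped when $D=\Omega$. A *tree* on a box is obtained by recursive midpoint splits, and its nodes are identified with boxes. A tree $T$ has $|T|$ leaves, and $f_T$ is obtained by averaging $f_0$ over each leaf. The constant $C$ may change from line to line, and $\lesssim$, $\asymp$ hide such constants.

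Section 2 describes the function classes and Section 3 the priors. Section 4 states the results and Section 5 explains the argument. Full proofs are in the appendices.

## 2. Characterization of spatial heterogeneity

### 2.1. Smoothness of the surrounding density

For $h\in\{1,1/2,1/4,\dots\}$, let $E_{l,h}$ average a function in the $l$-th coordinate over dyadic intervals of length $h$. Fix $L>1$ and $\boldsymbol\sigma\in(0,\infty)^d$, with coordinates ordered so that $\sigma_1\ge\dots\ge\sigma_d$. The class $\mathcal F^{\boldsymbol\sigma}(L)$ consists of the densities with $1/L\le f\le L$ and
$$\|\sqrt f-E_{l,h}\sqrt f\|\le Lh^{\sigma_l}\qquad\text{for all } l\text{ and }h.\tag{1}$$

Up to the value of $L$, condition (1) holds when $\sqrt f$ lies in one of the Besov balls $\widetilde B^{\boldsymbol\sigma}_{p,q}$, $p\ge2$, of Liu and Ma (2024). Indeed, the finest Haar projection that is unchanged by $E_{l,h}$ has error $O(h^{\sigma_l})$. The same applies to their region-wise balls whenever each region has smoothness at least $\boldsymbol\sigma$ in every coordinate.

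Put $H_l=1/\sigma_l$, $H=\sum_lH_l$ and $H_*=\sum_{l\ge3}H_l$. Three sequences appear throughout:
$$\epsilon_n=\Big(\frac{\Lambda}{n}\Big)^{\frac1{2+H}},\qquad \delta_n=\Big(\frac\Lambda n\Big)^{\gamma},\qquad\beta_n=\frac{\delta_n^2}{\epsilon_n},\qquad\text{where }\gamma=\frac1{2+H}\Big(1+\frac{H_1}{2+H_2+2H_*}\Big).$$
The first is the global rate. The exponent $\gamma$ is chosen so that
$$\epsilon_n^{2+H}=\delta_n^{2+H_2}\beta_n^{H_*}=\Lambda/n.\tag{2}$$
The ratios $\beta_n/\delta_n$, $\delta_n/\epsilon_n$, $\epsilon_n^2/\delta_n$ and $1/(n\delta_n^2)$ tend to zero polynomially. So does $\epsilon_n^3/\delta_n^2$ when $d\ge3$.

### 2.2. Complexity on the region of interest

For a fixed box $R$, define
$$e_n^2(f_0,R)=\min_S\Big\{\|f_0-f_S\|_R^2+\frac{|S|\Lambda}{n}\Big\},$$
where $S$ ranges over trees on $R$. This benchmark depends only on the restriction of $f_0$ to $R$.

## 3. Prior distributions on trees

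We use the two priors of Liu and Ma (2024), with their truncations. The hyperparameters $c_\tau\in(0,1/2]$, $\alpha_0\in(0,1)$, $\nu\ge1$ and $\lambda\ge1$ are arbitrary fixed numbers. A tree is *admissible* if it has positive prior probability. Under both priors the density is constant on each leaf.

### 3.1. Optional Pólya tree

A node of depth $j<\lfloor\log_2(n/\Lambda)\rfloor$ is split with probability $c_\tau2^{-\nu j}$, in a uniformly chosen direction. Other nodes are not split. At each split, the mass is divided according to an independent $\mathrm{Beta}(\alpha_0,\alpha_0)$ variable.

### 3.2. The Dirichlet prior

A tree with $t\le n/\Lambda$ leaves has prior probability proportional to $e^{-\lambda t\log t}$. Given the tree, the leaf masses are $\mathrm{Dirichlet}(\alpha_0,\dots,\alpha_0)$.

### 3.3. A comparison between the two priors

Once the masses are integrated out, each posterior behaves like a penalized likelihood (Lemma 6). The penalty is $\mathrm{pen}(T)=\sum_{A\text{ leaf}}\kappa(A,|T|)$, where
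$$\kappa(A,t)=\begin{cases}\nu\Lambda-(\nu-\frac12)\log(1+n\mu(A))&\text{for the OPT},\\[2pt] \alpha_0\Lambda+(\lambda-\alpha_0)\log t-(\alpha_0-\frac12)\log(1+n\mu(A))&\text{for the Dirichlet prior}.\end{cases}$$
In both cases $\kappa(A,t)\asymp\Lambda$ for $1\le t\le n$. Moreover, $\kappa$ is nondecreasing in $t$ and changes by $O(1)$ when the volume of $A$ doubles. These shared properties let us treat the priors together.

## 4. Local adaptation properties

All statements hold under either prior. We begin with the upper bound.

**Theorem 1** *For every box $R$ there is a constant $M$ such that*
$$\sup_{f_0\in\mathcal F^{\boldsymbol\sigma}(L)}\mathbb E_{f_0}\,\Pi\big(\rho_R(f,f_0)>M\{e_n(f_0,R)+\delta_n\}\mid\mathcal Y_n\big)\to0 .$$

Thus whatever the density does outside $R$ costs at most $\delta_n$ inside $R$. Since $\gamma>1/(2+H)$, this improves polynomially on the global rate for any smoother region. The next result shows that the remainder is exact.

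**Theorem 2** *Let $R$ be a box whose first side is at most $1/4$. There are a constant $M'>0$ and densities $f_{0,n}\in\mathcal F^{\boldsymbol\sigma}(L)$, equal to $1$ on $R$, such that*
$$\mathbb E_{f_{0,n}}\,\Pi\big(\rho_R(f,f_{0,n})\le M'\delta_n\mid\mathcal Y_n\big)\to0 .$$
*Moreover, $\sqrt{f_{0,n}}\in\widetilde B^{\boldsymbol\sigma}_{p,q}(\Omega,L)$ for all $p$ and $q$.*

The proof identifies the error. An oscillation that exists only outside $R$ is reproduced, at three quarters of its amplitude, on at least one eighth of $R$.

For region-wise classes the two theorems combine as follows.

**Corollary 3** *Consider the densities in $\mathcal F^{\boldsymbol\sigma}(L)$ whose restriction to $R$ satisfies (1) on $R$ with a parameter $\boldsymbol\sigma'$. Let $\bar\sigma'$ be the harmonic mean of its entries. The posterior concentrates in $\rho_R$, uniformly over this class, at the rate*
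$$(\log n/n)^{\min\{\bar\sigma'/(2\bar\sigma'+d),\ \gamma\}}.$$
*If the first side of $R$ is at most $1/4$ and the minimum equals $\gamma$, no faster rate holds.*

Such a region therefore receives its own near-minimax rate exactly when $\bar\sigma'/(2\bar\sigma'+d)\le\gamma$.

In the plane, $\gamma=\sigma_2/(2\sigma_2+1)$. With isotropic smoothness, a region keeps its own rate if and only if it is at most twice as smooth as its surroundings. For isotropic smoothness $\sigma$ in general dimension,
$$\gamma=\frac{\sigma}{2\sigma+d}\cdot\frac{2\sigma+2d-2}{2\sigma+2d-3}.$$
For example, if $d=3$ and $\sigma=1$, the global exponent is $1/5$, the two-dimensional exponent is $1/4$, and $\gamma=6/25$.

Finally, $\gamma$ approaches the global exponent as $\sigma_1\to\infty$. A nearly irrelevant variable improves the global rate, but it leaves the regions almost unprotected from one another.

## 5. Outline of the proof

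The prior mass and testing method of Ghosal et al. (2000) controls the log-likelihood to accuracy $n\epsilon_n^2$, whereas we need accuracy $n\delta_n^2$. We therefore compare the posterior weights of trees directly. Such comparisons are used in one dimension by Castillo and Ročková (2021) and Ročková and Rousseau (2024).

Fix $J\ge1$ such that $R$ is a union of dyadic cubes of side $2^{-J}$. Call a node *long* if one of its sides exceeds $2^{-J}$, and let $U$ be the number of long nodes of $T$. Rearranging $T$ so that it isolates $R$ creates only $O(U)$ new leaves. This gives a local oracle inequality with squared remainder $U\Lambda/n$ (Appendix B). In one dimension $U$ is bounded. In higher dimensions, the main work is the following estimate, proved in Appendix A.

**Proposition 4** *There is a constant $C$ such that $\mathbb E_{f_0}\Pi(U>Cn\delta_n^2/\Lambda\mid\mathcal Y_n)\to0$ uniformly over $\mathcal F^{\boldsymbol\sigma}(L)$.*

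We replace subtrees by random cross-sections of themselves, which at least halves their expected size. The original subtrees survive only if fine-scale signal or noise pays for their extra leaves. If the cross-sections are one-dimensional, any two have a small common refinement, and only signal of amplitude at least $\delta_n$ can pay for $n\delta_n^2/\Lambda$ leaves. Otherwise, signal of amplitude $\beta_n$ suffices, through its cross term with a misfit of size $\epsilon_n$. Counting the remaining long cells by volume leads to (2). The noise is handled by chaining over subtree sizes, with each link bounded through the same estimate at a coarser scale.

For Theorem 2, Appendix C constructs a density with a near tie between two families of cells. A dual potential, as in linear programming, identifies the nearly optimal trees. We then compare the noise in a region with the number of cells needed to reorient it, in the spirit of Imry and Ma (1975).

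## 6. Discussion

We have obtained the exact price that a smooth region pays for rough surroundings under two standard tree priors. The price is the same whether the prior penalizes depth or size.

The results assume densities bounded above and below, and a region that does not shrink with $n$. The lower bound is a worst-case statement over Haar–Besov balls, with piecewise constant densities that depend on $n$. For boxes whose first side is $1/2$ or $1$, Theorem 1 holds but we do not claim that it is sharp. Since the remainder comes from long nodes, it would be interesting to design priors that discourage them and to study such priors on shrinking regions.

## Appendix A. Proof of Proposition 4

Throughout, $n$ is large and all estimates are uniform over $f_0\in\mathcal F^{\boldsymbol\sigma}(L)$. We write $\omega$ for a sufficiently large constant multiple of $\log\Lambda$. Since $f_0$ is bounded, (1) gives $\|f_0-E_{l,h}f_0\|\lesssim h^{\sigma_l}$. There are at most $(4d)^t$ trees with $t$ leaves. The *restriction* of a tree to a box $B$ is the tree on $B$ formed by the nonempty intersections of its nodes with $B$.

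### A.1. Deviation bounds

Let $N(A)$ be the number of observations in $A$, and let $\hat f_T$ be the histogram on $T$. Put
$$\mathbb G\varphi=\sum_i\varphi(Y_i)-n\int\varphi f_0,\qquad \mathcal L_D(G)=\sum_{Y_i\in D}\log G(Y_i)-n\int_DG,\qquad \ell_D(G)=n\int_D(f_0\log G-G).$$
Thus $\mathcal L_D(G)=\ell_D(G)+\mathbb G(1_D\log G)$. Suppose $G$ takes values in $[1/L,L]$ and is constant on the leaves of $S$, and $D$ is a union of such leaves. Then
$$\ell_D(f_S)-\ell_D(G)\asymp n\|f_S-G\|_D^2.\tag{3}$$
With $f_0$ in place of $f_S$, this holds for every $D$ and every $G$ with values in $[1/L,L]$.

The functions to which we apply $\mathbb G$ are determined by $f_0$, $n$ and a finite description. A function has *complexity* $k$ if its description ranges over a set of at most $e^{C(k+\Lambda)}$ elements, fixed before sampling.

**Lemma 5** *With probability $1-o(1)$, the following hold simultaneously for all boxes $A$, all trees $T$, and all $k$ and functions $\varphi$ of complexity $k$ used below:*
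$$\frac{1+n\mu(A)}{C\Lambda}\le1+N(A)\le C(n\mu(A)+\Lambda),\tag{4}$$
$$\mathcal L(\hat f_T)-\mathcal L(f_T)\lesssim|T|+\Lambda,\tag{5}$$
$$|\mathbb G\varphi|\lesssim\sqrt{n(k+\Lambda)}\,\|\varphi\|+(k+\Lambda)\|\varphi\|_\infty.\tag{6}$$

**Proof** Bounds (4) and (6) follow from Bernstein's inequality and a union bound. For (4), it suffices to treat the polynomially many boxes of volume at least $1/(2n)$, since smaller boxes follow by inclusion.

The left side of (5) is the sum over leaves of the nonnegative terms $\Delta_A=N\log(N/\bar N)-N+\bar N$, where $N=N(A)$ and $\bar N=\mathbb EN$. Under Poisson sampling these terms are independent. Chernoff's bound gives $\mathbb P(\Delta_A>x)\le2e^{-x}$, so $\mathbb Ee^{\Delta_A/2}\le3$. Conditioning on sample size $n$ multiplies probabilities by at most $e\sqrt n$. Markov's inequality and a union bound over trees give (5). ∎

From now on we work on this event. If $G$ has values in $[1/L,L]$ and $1_D\log(G/f_0)$ has complexity $k$, then (3) and (6) give
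$$\frac nC\|G-f_0\|_D^2-C(k+\Lambda)\le\mathcal L_D(f_0)-\mathcal L_D(G)\le Cn\|G-f_0\|_D^2+C(k+\Lambda).\tag{7}$$

### A.2. The posterior weight of a tree

**Lemma 6** *Let $T$ and $T'$ be admissible. Suppose that $k$ nodes belong to only one of them or are split differently in the two. Then*
$$\Big|\log\frac{\Pi(T'\mid\mathcal Y_n)}{\Pi(T\mid\mathcal Y_n)}-\big[\mathcal L(\hat f_{T'})-\mathrm{pen}(T')\big]+\big[\mathcal L(\hat f_T)-\mathrm{pen}(T)\big]\Big|\le\omega k .$$

**Proof** For fixed $\alpha>0$ and integers $N\ge0$, Stirling's formula gives
$$\log\Gamma(N+\alpha)=N\log N-N+(\alpha-\tfrac12)\log(1+N)+O(1).$$
By (4), replacing $\log(1+N(A))$ by $\log(1+n\mu(A))$ costs $O(\log\Lambda)$.

Under the Dirichlet prior, the weight of a tree with $t$ leaves is proportional to
$$e^{-\lambda t\log t}\frac{\Gamma(\alpha_0t)}{\Gamma(n+\alpha_0t)}\prod_{A\text{ leaf}}\frac{\Gamma(N(A)+\alpha_0)}{\Gamma(\alpha_0)\,\mu(A)^{N(A)}} .$$
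When $t$ increases by one, the logarithm of the factor before the product changes by the same amount as $-t\{\alpha_0\Lambda+(\lambda-\alpha_0)\log t\}$, up to $O(1)$. Stirling's formula handles the product, and the errors from common leaves cancel.

Under the OPT, a leaf contributes $\mu(A)^{-N(A)}$ times a factor in $[1/2,1]$. An internal node $A$ with children $A_0,A_1$ contributes
$$\frac{c_\tau\mu(A)^\nu}{d}\,\frac{B(N(A_0)+\alpha_0,N(A_1)+\alpha_0)}{B(\alpha_0,\alpha_0)}.$$
The logarithm of this factor is
$$\sum_{i=0,1}N(A_i)\log N(A_i)-N(A)\log N(A)-\kappa(A)+O(\log\Lambda),$$
and $\kappa(A)=\kappa(A_0)+\kappa(A_1)-\kappa(A)+O(1)$. Both expressions telescope over the tree. Each error depends only on a node and its split, so common errors again cancel. ∎

### A.3. A typical tree cannot be improved

A set $W$ of nodes of $T$ is *rooted* if it contains the root and the parent of each of its other members. A node outside $W$ whose parent is in $W$ is *pendant*. A tree $T'$ is a *rearrangement on $W$* if every pendant node is a node of $T'$ with the same subtree as in $T$. Let $D$ be the union of the leaves of $T$ that belong to $W$. Let $m$ and $m'$ be the numbers of leaves of $T$ and $T'$ inside $D$.

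**Lemma 7** *With posterior probability at least $1-1/n$, the tree $T$ has the following properties. For every rooted $W$, every rearrangement $T'$ on $W$, and every $G:D\to[1/L,L]$ that is constant on the leaves of $T'$,*
$$\mathcal L_D(G)-\mathcal L_D(f_T)\le\mathrm{pen}(T')-\mathrm{pen}(T)+\omega(|W|+m')+C\Lambda\quad\text{if $T'$ is admissible},\tag{8}$$
$$\mathcal L_D(G)-\mathcal L_D(f_T)\le C\Lambda(m'+1)-\Lambda m/C+\omega|W|\quad\text{in all cases}.\tag{9}$$
*Moreover, $T$ has depth $O(\Lambda)$ and*
$$n\|f_T-f_0\|^2+\Lambda|T|\lesssim n\epsilon_n^2.\tag{10}$$

**Proof** Fix $W$ together with its splits. Consider the trees that contain it and have a rearrangement with $\Pi(T'\mid\mathcal Y_n)>ne^{C|W|}\Pi(T\mid\mathcal Y_n)$. Choose one such $T'$ for each $T$. This map is injective, because $W$ and $T'$ determine $T$. These trees therefore have total posterior probability at most $e^{-C|W|}/n$. There are at most $(4d+1)^k$ choices of $W$ of size $k$, so the sum over $W$ is at most $1/n$.

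For any other $T$, apply Lemma 6 with $k\lesssim|W|+m'$. We have $\mathcal L_D(G)\le\mathcal L_D(\hat f_{T'})$. Also $\mathcal L_D(\hat f_T)-\mathcal L_D(f_T)\lesssim|W|+\Lambda$, by (5) applied to $T$ cut at its pendant nodes. This proves (8), and (9) follows for admissible $T'$.

Now take $W=T$, and let $T'$ be the grid with sides of order $\epsilon_n^{H_l}$. It has $O(n\epsilon_n^2/\Lambda)$ leaves and approximation error $O(\epsilon_n)$. Then (7) and (9) give (10).

Next, collapse a node of depth $\lceil\log_2n\rceil$ to a leaf, with $W$ consisting of that node, its ancestors and its descendants. By (4), the left side of (9) is $O(\Lambda)$ in absolute value. Hence the node had $O(\omega)$ leaves below it, which bounds the depth.

It remains to prove (9) for inadmissible $T'$. Under the Dirichlet prior, (10) forces $m'\gtrsim n/\Lambda\ge m$, while the left side is $O(n)$. Under the OPT, prune $T'$ at the maximal depth and set $G=1$ on the pruned boxes. These boxes lie in $D$ and number at most $m'$. By (4), each changes $\mathcal L_D(G)$ by $O(\Lambda)$. ∎

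In the remaining proofs, $T$ has the properties in Lemma 7 unless stated otherwise.

### A.4. Cross-sections

Let $\mathcal I$ be a set of directions. Let $\mathcal R$ be a family of disjoint long nodes, each split in a direction from $\mathcal I$. Write $D$ for their union and $m$ for the number of leaves in $D$. These nodes, their ancestors and their descendants form a rooted set $W$ with $|W|\le U+2m$. The statements below are trivial if $\mathcal R$ is empty.

Let $\mathsf E$ average over the coordinates in $\mathcal I$ within each $B\in\mathcal R$. For a positive function $G$, put
$$\varphi_G=1_D(\log G-\mathsf E\log G),\qquad r=1_D(f_0-\mathsf Ef_0).$$
In each $B$, freeze the coordinates in $\mathcal I$ at a uniformly chosen point, and call the resulting function $G^u$. If $G$ is constant on the leaves of a tree on $B$, then $G^u$ is constant on the leaves of a tree with no splits in $\mathcal I$. That tree is obtained by following, at each such split, the child that contains the chosen point.

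Since $\mathbb E_u\log G^u=\mathsf E\log G$ and $\mathbb E_u\int_BG^u=\int_BG$, we have
$$\mathbb E_u\ell_B(G^u)=\ell_B(G)-n\langle r,\varphi_G\rangle_B,\qquad \mathbb E_u\mathcal L_D(G^u)=\mathcal L_D(G)-n\langle r,\varphi_G\rangle-\mathbb G\varphi_G.\tag{11}$$
We write $\varphi=\varphi_{f_T}$. This function has complexity $U+m$.

**Lemma 8** $\ \Lambda m\lesssim n|\langle r,\varphi\rangle|+|\mathbb G\varphi|+\omega U+\Lambda.$

**Proof** A leaf $A\subset D$ appears in the cross-section with some probability $q_A\le1/2$, and its volume then becomes $\mu(A)/q_A$. The new tree has fewer and larger leaves, so it is admissible. By Section 3.3, the expected change of penalty is at most
$$\sum_{A\subset D}\big\{(q_A-1)\kappa(A,|T|)+Cq_A\log(1/q_A)\big\}\le-\Lambda m/C .$$
Apply (8) to $f_T^u$, take expectations, and use (11). ∎

### A.5. Counting long nodes

Choose dyadic lengths $h_l^\delta\asymp\delta_n^{H_l}$ and $h_l^\beta\asymp\beta_n^{H_l}$. For a direction $i$, a box is an *$i$-column* if its $l$-th side is at most $h_l^\delta$ for every $l\ne i$.

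**Lemma 9** *Let $\mathcal R$ consist of the maximal long $i$-column nodes that are split in a direction other than $i$. Then $\Lambda m\lesssim n\delta_n^2+\omega U$.*

**Proof** Take $\mathcal I=\{l:l\ne i\}$, so that $\|r\|\lesssim\delta_n$. Put $G=f_T$ and $\mathcal X=n|\langle r,\varphi\rangle|+|\mathbb G\varphi|$. Two independent cross-sections $G^u$ and $G^{u'}$ vary only in direction $i$ on each $B$, so their common refinement has at most $2m$ leaves in $D$. Moreover,
$$\mathcal L_D\big(\sqrt{G^uG^{u'}}\big)=\tfrac12\mathcal L_D(G^u)+\tfrac12\mathcal L_D(G^{u'})+\tfrac n2\big\|\sqrt{G^u}-\sqrt{G^{u'}}\big\|_D^2,$$
and $\mathbb E\|\log G^u-\log G^{u'}\|_D^2=2\|\varphi\|^2$. Hence (9), (11) and Lemma 8 give
$$n\|\varphi\|^2\lesssim\mathcal X+\omega U+\Lambda.$$
On the other hand, (6) gives
$$\mathcal X\lesssim\sqrt n\|\varphi\|\sqrt{n\delta_n^2+m+U}+m+U+\Lambda .$$
Together these imply $\mathcal X\lesssim n\delta_n^2+m+\omega U$. Another application of Lemma 8 completes the proof. ∎

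Let $\mathcal R_l(h)$ be the family of long nodes that have $l$-th side $h$ and are split in direction $l$. These nodes are disjoint. Let $D_l(h)$ be their union and $m_l(h)$ the number of leaves in it. Note that $D_l(h)\subset D_l(h')$ when $h\le h'$.

**Lemma 10** $\ U\lesssim n\delta_n^2/\Lambda+\sum_lm_l(h_l^\beta).$

**Proof** Fix $i$. We count the nodes whose $i$-th side exceeds $2^{-J}$. Descend from the root, and stop at the first node that is a leaf, has $i$-th side $2^{-J}$, is an $i$-column, or belongs to some $\mathcal R_l(h_l^\beta)$.

A stopping node has $i$-th side at least $2^{-J}$, and $l$-th side at least $h_l^\beta$ for every $l$. Its parent is not a column, so its $j$-th side is at least $h_j^\delta$ for some $j\ne i$. Its volume is therefore at least a constant times
$$\delta_n^{H_j}\beta_n^{H-H_i-H_j}=\beta_n^H(\delta_n/\beta_n)^{H_i+H_j}\delta_n^{-H_i}\ \ge\ \delta_n^{H_2}\beta_n^{H_*}=\frac{\Lambda}{n\delta_n^2}.$$
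Thus the stopping nodes and their ancestors number $O(n\delta_n^2/\Lambda)$.

At most $2m_l(h_l^\beta)$ nodes lie below $\mathcal R_l(h_l^\beta)$. Below a stopping column, fewer than $2^J$ of the counted nodes are reached by splits in direction $i$ alone. The others lie below the family in Lemma 9. Sum over $i$ and absorb the resulting term $O(\omega U/\Lambda)$. ∎

### A.6. Thin nodes

Let $Z_l(h)=|\mathbb G\varphi|$, where $\varphi$ is defined from $\mathcal I=\{l\}$ and $\mathcal R=\mathcal R_l(h)$. In this case $\mathsf E=E_{l,h}$ on $D_l(h)$.

**Lemma 11** *For every $l$ and every dyadic $h\in[h_l^\beta,1]$, we have $\Lambda m_l(h)+Z_l(h)\lesssim n\epsilon_nh^{\sigma_l}$.*

Since $\epsilon_n\beta_n=\delta_n^2$, Lemmas 10 and 11 prove Proposition 4.

**Proof** Let $\Theta\ge1$ be the smallest number such that $\Lambda m_l(h)+Z_l(h)\le\Theta n\epsilon_nh^{\sigma_l}$ for all these $l$ and $h$. We show that $\Theta\le C+o(1)\Theta$.

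Fix $l$ and $h$, drop the subscript $l$, and write $\mathcal R,D,m$ for the objects at scale $h$. Put $Q=\Theta n\epsilon_nh^\sigma$. The definition of $\Theta$ and Lemma 10 give
$$U+m+\Lambda\lesssim Q/\Lambda.\tag{12}$$
If $G=f_{T''}$ for a refinement $T''$ of $T$, then $\|G-f_0\|\lesssim\epsilon_n$ by (10). At any scale $h'$ we therefore have
$$\|r\|\lesssim(h')^\sigma,\qquad\|\varphi_G\|\le\|\log G-\log E_{l,h'}f_0\|\lesssim\epsilon_n+(h')^\sigma.\tag{13}$$

If $h^\sigma\ge\epsilon_n$, the bound in the lemma follows directly from (6), (10) and (13). Assume $h^\sigma<\epsilon_n$. Lemma 8 gives $\Lambda m\lesssim n\epsilon_nh^\sigma+Z(h)+o(Q)$, so it suffices to prove $Z(h)=o(Q)$.

*Step 1: a chain of approximations.* Let $t_A$ be the number of leaves of $T$ in a node $A$. For $s=1,2,4,\dots$, let $\mathcal A_s$ consist of the maximal nodes with $t_A\le s$ among the members of $\mathcal R$ and their descendants. These nodes partition $D$.

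For $A\in\mathcal A_s$, let $S_A$ maximize $\ell_A(f_S)$ over trees $S$ on $A$ with at most $t_A$ leaves. If $A\in\mathcal R$, we allow only trees with no split in direction $l$. Ties are broken by a fixed rule. Define $F_s=f_{S_A}$ on each $A\in\mathcal A_s$.

Then $F_1=f_T$ on $D$, and $\mathsf E\log F_s=\log F_s$ for $s\ge m$. Consequently, on $D$,
$$\varphi=\sum_{s=1,2,4,\dots;\ s<m}(I-\mathsf E)\log(F_s/F_{2s}).\tag{14}$$
If $A\notin\mathcal R$, the subtree of $T$ is a candidate for $S_A$. If $A\in\mathcal R$, each of its cross-sections is a candidate. By (11), (13) and the Cauchy–Schwarz inequality,
$$\ell_D(F_s)\ge\ell_D(f_T)-Cn\epsilon_nh^\sigma.\tag{15}$$

*Step 2: the size of a link.* With $\theta=\sigma/(1+\sigma)$, we claim that
$$n\|F_s-f_T\|_D^2\lesssim Qs^\theta.\tag{16}$$
For each $A\in\mathcal A_s$, refine every leaf of $T$ in $A$ by the restriction of $S_A$. The resulting tree $T''$ has at most $\sum_At_A^2\le sm$ leaves in $D$. Put $G=f_{T''}$ and $V=\ell(G)-\ell(f_T)$. By (3) and (15), the left side of (16) is $O(V+Q)$. It remains to bound $V$.

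Take a power of two $K\ge1$ with $K\asymp s^{1/(1+\sigma)}$, and set $h'=Kh$. If $(h')^\sigma\ge\epsilon_n$, then $V\lesssim n\epsilon_n^2\le QK^\sigma$, as required.

Otherwise, take cross-sections of $G$ in the nodes of $\mathcal R(h')$, and use primes for the objects at that scale. A leaf of $T''$ in $D$ has $l$-th side at most $h$, so it appears with probability at most $1/K$. The expected number of new leaves is thus at most $m(h')+sm/K$. By (9) and the definition of $\Theta$,
$$\mathbb E_u\mathcal L_{D'}(G^u)-\mathcal L_{D'}(f_T)\le CQ(K^\sigma+s/K).$$
By (11), the left side equals
$$V-n\langle r',\varphi'_G\rangle-\mathbb G\varphi'_{f_T}+\mathbb G\big(E_{l,h'}\log(G/f_T)\big).$$
The second term is $O(QK^\sigma)$ by (13). The third has absolute value $Z(h')\le QK^\sigma$. The function in the last term is determined by the rooted set $W$ at scale $h$, together with $l$, $h$ and $s$. It has complexity $U+m$, so the last term is $O(\sqrt{VQ}+Q)$ by (3), (6) and (12). Hence $V\lesssim Q(K^\sigma+s/K)\lesssim Qs^\theta$, which proves (16).

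*Step 3: the complexity of a link.* The functions $F_s$ and $F_{2s}$ differ only on those $A\in\mathcal A_{2s}$ with $t_A>s$. There are at most $m/s$ such nodes. Inside each of them, the nodes with more than $s$ leaves form a single path of length $O(\Lambda)$.

The $s$-th summand of (14) is determined by these boxes, their membership in $\mathcal R$, the paths, and the leaf counts of the nodes attached to the paths. It thus has complexity $O((m/s)\Lambda\log(2s))$. It also has complexity $U+m$. By (12), we may apply (6) with
$$k+\Lambda\lesssim Q\min\{1/\Lambda,\ \log(2s)/s\}.$$
The summands are uniformly bounded, and $I-\mathsf E$ is a contraction in $L^2(D)$. Using (16) and splitting the sum at $s=\Lambda$, we obtain
$$Z(h)\lesssim Q\sum_{s=1,2,4,\dots}\sqrt{s^\theta\min\Big\{\frac1\Lambda,\frac{\log(2s)}s\Big\}}\ \lesssim\ Q\,\Lambda^{-(1-\theta)/2}\sqrt{\log\Lambda}=o(Q).\qquad∎$$

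## Appendix B. Proof of Theorem 1 and Corollary 3

### B.1. The posterior given the tree

**Lemma 12** *Let $W$ be a rooted set and let $D$ be the union of the leaves in $W$. Then*
$$\mathbb E\big[\rho_D^2(f,f_T)\mid T,\mathcal Y_n\big]\lesssim(|W|+\Lambda)/n+(|T|/n)^2.$$

**Proof** Let $\bar T$ be $T$ cut at its pendant nodes. Squared Hellinger distance is at most Kullback–Leibler divergence, so (5) applied to $\bar T$ gives $n\rho_D^2(\hat f_T,f_T)\lesssim|W|+\Lambda$. It remains to compare $f$ with $\hat f_T$.

Under the OPT, let $\bar f$ average $f$ over the leaves of $\bar T$, so that $\bar f=f$ on $D$. By the chain rule, $n\,\mathbb E\,\mathrm{KL}(\hat f_{\bar T},\bar f)$ is a sum over the internal nodes of $\bar T$. A node with counts $N=N_0+N_1$ contributes
$$\sum_{i=0,1}N_i\{\log N_i-(\log\Gamma)'(N_i+\alpha_0)\}+N\{(\log\Gamma)'(N+2\alpha_0)-\log N\}.$$
This is at most $4$, because $\log x-1/x\le(\log\Gamma)'(x)\le\log x$.

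Under the Dirichlet prior, the leaf masses are $\xi_A/\xi$, where the $\xi_A\sim\mathrm{Gamma}(N(A)+\alpha_0)$ are independent and $\xi=\sum_A\xi_A$. Put $\tilde f=(\xi/n)f$. Then $\rho^2(f,\tilde f)\le(1-\xi/n)^2$, which has mean $O(1/n+|T|^2/n^2)$. Also
$$n\rho_D^2(\tilde f,\hat f_T)=\sum_{A\subset D}\big(\sqrt{\xi_A}-\sqrt{N(A)}\big)^2,$$
and each term has mean at most $4$. ∎

### B.2. Isolating the region

Let $S$ attain $e_n=e_n(f_0,R)$. Let $W$ consist of the long nodes and the nodes contained in $R$. A node that is not long lies in one dyadic cube of side $2^{-J}$. Hence $W$ is rooted, every pendant node lies in a cube outside $R$, and $R\subset D$. Also $|W|\le U+2m$.

Build $T'$ by first splitting $\Omega$ into these cubes. Continue with the restriction of $S$ in the cubes inside $R$, and with the restriction of $T$ in the others. This is a rearrangement on $W$ with $m'\le2^{dJ}(U+|S|)$.

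Apply (9) with $G=f_S$ on $R$ and $G=f_T$ on $D\setminus R$:
$$\mathcal L_R(f_S)-\mathcal L_R(f_T)\le C\Lambda(U+|S|)-\Lambda m/C .$$
The function $1_R\log(f_T/f_0)$ has complexity $|W|$. By (7) and the bound on $U$ from Appendix A,
$$n\|f_T-f_0\|_R^2+\Lambda|W|\lesssim n(e_n^2+\delta_n^2).$$
Lemma 12, (10) and $\epsilon_n^2=o(\delta_n)$ now give $\mathbb E[\rho_R^2(f,f_T)\mid T,\mathcal Y_n]=o(e_n^2+\delta_n^2)$. Theorem 1 follows from Markov's inequality.

For Corollary 3, put $\epsilon_n'=(\Lambda/n)^{\bar\sigma'/(2\bar\sigma'+d)}$. A grid on $R$ with sides of order $(\epsilon_n')^{1/\sigma'_l}$ shows that $e_n\lesssim\epsilon_n'$. The densities in Theorem 2 are constant on $R$, so they belong to the class for every $\boldsymbol\sigma'$. ∎

## Appendix C. Proof of Theorem 2

### C.1. The densities

We first take $d\ge3$ and write $x=y^1$, $z=y^2$. Let $I$ be the dyadic quarter of $[0,1)$ that contains the first side of $R$. Let $I'$ be the dyadic half disjoint from $I$, and put $\phi(x)=1\{x\notin I\}$.

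Fix a small $\eta>0$. Hidden constants do not depend on $\eta$, while $n$ is large depending on $\eta$. Choose dyadic lengths
$$h_l\asymp\epsilon_n^{H_l}\ \ (l\ge1),\qquad k_2\asymp(\eta^{-2}\delta_n)^{H_2},\qquad k_l\asymp(\eta^{-2}\beta_n)^{H_l}\ \ (l\ge3).$$
Then $k_l=o(h_l)$ and $h_1\gtrsim h_2$. Put $v=\prod_{l\ge1}h_l$ and $v'=\prod_{l\ge2}k_l$.

Let $\psi_h$ alternate between $1$ and $-1$ on consecutive intervals of length $h$, and set
$$w_0=\prod_{l\ge3}\psi_{h_l}(y^l),\qquad w=\prod_{l\ge3}\psi_{k_l}(y^l),\qquad\chi=\tfrac12(1+\psi_{h_2}(z)).$$
A dyadic $z$-interval of length $h_2$ is a *band*. It is *active* if $\chi=1$ on it and *quiet* otherwise. A *ghost box* is a box with sides $(1,k_2,\dots,k_d)$ on which $\chi=0$ and $w=-1$.

Define a tree $T^\circ$ by first splitting each coordinate $l\ge3$ down to $k_l$, and then continuing as follows.

- Where $w=1$, split $x$ down to $h_1$.
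- Where $w=-1$, split $z$ into bands. Cut each active band into two halves in $z$ and four quarters in $x$. Cut each quiet band into ghost boxes.

This tree is admissible. It has $t^\circ\asymp1/v'$ leaves, and all but $o(t^\circ)$ of them are ghost boxes. Write $\kappa(A)=\kappa(A,t^\circ)$, and let $\kappa^\circ$ be its value on a ghost box. Set
$$a=\eta\epsilon_n,\qquad c^2=\frac{6\kappa^\circ}{nv'},\qquad b=\frac{c^2}a,$$
and let $f_0=f_{0,n}=1+\mathsf U+\mathsf V$, where
$$\mathsf U=\phi\,w_0(a+bw)\psi_{h_1}(x),\qquad \mathsf V=\phi\big\{\sqrt2\,w_0(a-bw)\chi\,\psi_{h_2/2}(z)+c(1-\chi)\psi_{k_2}(z)\big\}.$$
This is a density equal to $1$ on $R$.

For $d=2$, we instead set $a=b=0$, $\chi\equiv0$ and $w\equiv-1$, and keep the definition of $c$. The $z$-axis is then a single quiet band, and $T^\circ$ consists of ghost boxes. In the terminology below, every box then counts as horizontal and none as tiny, so the arguments involving $a$ are void.

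By (2),
$$c\lesssim\delta_n,\qquad b\lesssim\beta_n/\eta,\qquad na^2v\lesssim\eta^2\Lambda,\qquad nc^2\asymp\Lambda t^\circ.\tag{17}$$
For fixed $\eta$, the ratio $c/\delta_n$ is bounded below, and $n\|f_0-1\|_\infty^3=o(\Lambda t^\circ)$.

The function $f_0-1$ is a sum of three terms with amplitudes of order $a$, $b$ and $c$. A term of amplitude $\zeta$ is constant on a dyadic grid whose sides $g_l$ satisfy $\zeta\lesssim\eta g_l^{\sigma_l}$. Hence $\|f_0-E_{l,h}f_0\|_\infty\lesssim\eta h^{\sigma_l}$, and $f_0\in\mathcal F^{\boldsymbol\sigma}(L)$ for small $\eta$.

Such a term is fixed by the level-$j$ anisotropic Haar projection $P^{(j)}$ once $2^{-j\sigma_d}\le\zeta/(C\eta)$. Therefore
$$\sum_j2^{j\sigma_d}\big\|\sqrt{f_0}-P^{(j)}\sqrt{f_0}\big\|_\infty\lesssim\eta,$$
which places $\sqrt{f_0}$ in every $\widetilde B^{\boldsymbol\sigma}_{p,q}(\Omega,L)$.

### C.2. A dual potential

Let $A$ be a box with first two sides $X$ and $Z$. Call it *resolved* if $w_0$ is constant on it, and *tiny* if its $l$-th side is at most $h_l$ for every $l$. Since $\psi_h$ has mean zero on dyadic intervals longer than $h$, we have two facts.

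- The mean of $\mathsf U$ on $A$ is zero unless $A$ is resolved and $|X|\le h_1$.
- The mean of $\mathsf V$ on $A$ is zero if $Z$ is longer than a band. It is also zero if $Z$ lies in an active band and $A$ is not resolved.

Let $g(A)=\frac n2\mu(A)(\bar f_A-1)^2$, where $\bar f_A$ is the mean of $f_0$ on $A$. Define
$$\Psi_0=n\phi\big\{\chi(a-bw)^2+4ab(1-\chi)1_{\{w=1\}}\big\},\qquad\Psi_1=\frac{11\kappa^\circ}{8v'}1_{I'}(x)(1-\chi)1_{\{w=-1\}},$$
$$\mathrm{sl}(A)=\int_A(\Psi_0+\Psi_1)-g(A)+\kappa(A),\qquad\Sigma(T)=\sum_{A\text{ leaf}}\mathrm{sl}(A).$$
Up to an additive constant, the total slack $\Sigma(T)$ is the penalty minus the quadratic approximation to $\ell(f_T)$. We will use the relations
$$\int_A\Psi_0=\tfrac n2(a+b)^2\int_A\phi\ \ge\ \tfrac n2\|\mathsf U\|_A^2\quad\text{if $Z$ is longer than a band},\tag{18}$$
$$\Psi_0=\tfrac n2\mathsf V^2\quad\text{on active bands}.\tag{19}$$

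**Lemma 13** *Ghost boxes have $\mathrm{sl}(A)=0$, and all other boxes have $\mathrm{sl}(A)\ge\frac14\int_A\Psi_1$. Moreover, $\Sigma(T^\circ)=o(\Lambda t^\circ)$.*

**Proof** If $A$ is tiny, (17) gives $g(A)\le C\eta^2\Lambda\le\kappa(A)$. Suppose $A$ is not tiny. If $Z$ is longer than a band or lies in an active band, then $g(A)\le\int_A\Psi_0$ by the two facts above, (18) and (19). If $Z$ lies in a quiet band and $w$ is not identically $-1$ on $A$, then $w=1$ on at least half of $A$. In that case $g(A)\le\frac n2c^2\int_A\phi\le\int_A\Psi_0$.

There remain the boxes with $\chi=0$ and $w=-1$, on which $\Psi_0=0$. If $|Z|>k_2$, then $g(A)=0$. Otherwise,
$$g(A)=3\kappa^\circ\,\bar\phi_X^{\,2}\,\mu(A)/v',\qquad\mu(A)\le|X|v',$$
where $\bar\phi_X$ is the mean of $\phi$ on $X$. The quantity $|X|\bar\phi_X^{\,2}$ equals $9/16$ for $X=[0,1)$, equals $1/2$ for $X=I'$, and is at most $1/4$ otherwise.

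A ghost box thus has slack $(\frac{11}{16}-\frac{27}{16}+1)\kappa^\circ=0$. Its half over $I'$ has slack $\frac3{16}\kappa^\circ+O(1)$, which exceeds $\frac14\cdot\frac{11}{16}\kappa^\circ$. Every other box under consideration satisfies
$$g(A)\le\min\{27/32,\ 3\mu(A)/v'\}\,\kappa^\circ\le\kappa(A),$$
because $\kappa(A)\gtrsim\Lambda$ and $\kappa(A)\ge\kappa^\circ-C\log(v'/\mu(A))$.

Finally, each of the $o(t^\circ)$ leaves of $T^\circ$ that is not a ghost box has $g(A)=\int_A\Psi_0$ and $\Psi_1=0$. Its slack is therefore $\kappa(A)$. ∎

### C.3. Noise does not break the tie

Call a box *vertical* if $|Z|/h_2>\max\{|X|/h_1,1\}$, and *horizontal* otherwise. Put $\mathsf R_A=\mathsf U$ for vertical $A$ and $\mathsf R_A=\mathsf V$ for horizontal $A$.

**Lemma 14** *Let $T$ be any tree of depth $O(\Lambda)$, and put $Q=\Sigma(T)+\Lambda t^\circ$. Then $\Lambda|T|\lesssim Q$ and $|\mathbb G\log f_T-\mathbb G\mathsf R_\Omega|\lesssim\eta Q$.*

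**Proof** Let $\mathsf R$ equal $\mathsf R_A$ on each leaf $A$. On a leaf that is not tiny, $f_T-1$ is the mean of $\mathsf R$, so
$$\tfrac n2\|f_T-1-\mathsf R\|_A^2=\tfrac n2\|\mathsf R\|_A^2-g(A).$$
On a tiny leaf the same identity holds up to $O(\eta^2\Lambda)$. By (18) and (19), $\frac n2\|\mathsf R\|_A^2\le\int_A\Psi_0+\frac n2c^2\mu(A)$. Summing over leaves and using $\kappa(A)\gtrsim\Lambda$ gives
$$n\|f_T-1-\mathsf R\|^2+\Lambda|T|\lesssim Q.\tag{20}$$

A *switch* is an internal node $B$ whose children have the opposite orientation to $B$. Its sides satisfy
$$\max\{|X|/h_1,\,2\}\le|Z|/h_2\le2\max\{|X|/h_1,\,1\}.\tag{21}$$
We ignore switches on which $\phi\equiv0$, since $\mathsf U=\mathsf V=0$ there. For any other switch, the set $B^+=B\cap\{\phi\chi=1\}$ has volume at least $\mu(B)/4$.

A *rod* is a resolved leaf with $|X|\le h_1$ or $|Z|\le h_2$. A switch is *good* if rods cover at least half of $B^+$, and *bad* otherwise.

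On the part of $B^+$ not covered by rods, $f_T=1$ and $|\mathsf R|\ge a/2$. A bad switch therefore satisfies $a^2\mu(B)\lesssim\|f_T-1-\mathsf R\|_B^2$. Let $\mathsf R'$ equal $\mathsf R_B$ on each maximal bad switch $B$, and equal $\mathsf R$ elsewhere. By (20) and Taylor's formula, $n\|\log f_T-\mathsf R'\|^2\lesssim Q$. This function has complexity $|T|$, so (6) gives
$$|\mathbb G(\log f_T-\mathsf R')|\lesssim Q/\sqrt\Lambda .$$

Telescoping down the tree shows that $\mathsf R'-\mathsf R_\Omega$ is a sum of terms $\pm(\mathsf U-\mathsf V)1_B$ over distinct good switches. Each term has complexity $O(\Lambda)$. For a rod $A$ inside a switch $B$, (21) implies $\mu(A)^2\le2v\mu(B)$. The volumes of the ancestors of $A$ grow geometrically, and rods cover at least one eighth of a good switch. Hence
$$\sum_{B\text{ good}}\sqrt{\mu(B)}\le8\sum_{A\text{ rod}}\ \sum_{\text{switches }B\supset A}\frac{\mu(A)}{\sqrt{\mu(B)}}\lesssim|T|\sqrt v .$$
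By (6), (17) and (20),
$$|\mathbb G(\mathsf R'-\mathsf R_\Omega)|\lesssim|T|\big(\sqrt{na^2v\Lambda}+a\Lambda\big)\lesssim\eta\Lambda|T|\lesssim\eta Q.\qquad∎$$

### C.4. Conclusion

For every tree, Taylor's formula gives
$$\mathcal L(f_T)=-n+\sum_{A\text{ leaf}}g(A)+\mathbb G\log f_T+o(\Lambda t^\circ).$$
Since $t\log t\ge t\log t^\circ-t^\circ$, both priors satisfy $\mathrm{pen}(T)\ge\sum_A\kappa(A)-Ct^\circ$.

Now let $T$ have the properties in Lemma 7. Apply (8) with $W=T$, $T'=T^\circ$ and $G=f_{T^\circ}$. Using Lemma 14 for both trees, we obtain
$$\Sigma(T)\le\Sigma(T^\circ)+C\eta\{\Sigma(T)+\Sigma(T^\circ)+\Lambda t^\circ\}.$$
For small $\eta$, it follows that $\Sigma(T)\lesssim\eta\Lambda t^\circ$ and $|T|\lesssim t^\circ$.

By Lemma 13, each ghost box that is not a leaf of $T$ contributes at least $\frac{11}{64}\kappa^\circ$ to $\Sigma(T)$. Thus all but a fraction $O(\eta)$ of the ghost boxes are leaves. The ghost boxes that meet $R$ form a fraction at least $\mu(R)$ of all ghost boxes, and they cover at least one quarter of $R$. Choose $\eta$ so small that at least half of them are leaves.

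On these leaves $f_T=1\pm\frac34c$, whereas $f_0=1$ on $R$. Therefore $\rho_R(f_T,f_0)\gtrsim c\sqrt{\mu(R)}$. Finally, Lemma 12 with $W=T$ gives
$$\mathbb E[\rho^2(f,f_T)\mid T,\mathcal Y_n]\lesssim t^\circ/n\asymp c^2/\Lambda .$$
Since $c/\delta_n$ is bounded below, Markov's inequality completes the proof. ∎
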